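\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gap}{\mathcal{E}_n}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Lower Tail Exponent Bound\\ for Stochastic Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hodgkinson, \c{S}im\c{s}ekli, Khanna and Mahoney bounded the worst generalization gap along an optimizer's trajectory by a Fernique--Talagrand functional and a mutual information. They then bounded the functional by the lower tail exponent of the transition kernel. Their argument uses generic chaining and imports several results on majorizing measures. We give a self-contained proof in which the chaining construction is replaced by one integral identity of Frullani type and Jensen's inequality. The bounds in probability and in expectation follow from the same exponential moment, with constants $13$ and $9$. The kernel bound also has an elementary proof, which removes its dependence on the ambient dimension. The original statement needs two corrections, which we make and justify by counterexamples.
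\end{abstract}

\section{Introduction}

A stochastic optimizer produces a whole trajectory of weights, and the geometry of that trajectory carries information about generalization. One way to use this information is to study the \emph{accumulated generalization gap}
\begin{equation}\label{eq:acc}
\sup_{w\in W}|\gap(w)|,
\end{equation}
where $W$ is the set of weights visited and $\gap$ is the difference between the empirical and population risks. \citet{simsekli} controlled \eqref{eq:acc} by the Hausdorff dimension of a continuous-time model of the optimizer. \citet{hskm}, henceforth HSKM, obtained a bound that also applies in discrete time, with the dimension replaced by a small-ball exponent of the transition kernel.

The difficult step in their work is to bound \eqref{eq:acc} by a Fernique--Talagrand (FT) functional. This functional is an integral over the radii of balls, weighted through a measure on $W$. HSKM convert it into a sequence of finite nets and chain along those nets. Here we write the gap itself as an integral over radii, and compare the two integrands.

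\subsection{Contributions}

The main result of HSKM combines their Theorem~1 with their Corollary~2, which in turn rests on their Theorem~2. We reprove all three. Together they say the following.

\begin{theorem*}[Informal]
Let the loss be bounded and Lipschitz. Suppose that, near a local minimum, the iterates are well approximated by a random walk whose displacements have norm at most $r$ with probability at least of order $r^\alpha$. Then the expectation of \eqref{eq:acc} is at most of order $\sqrt{\alpha/n}+\sqrt{(1+I)/n}$, where $I$ is the mutual information between the sample and the trajectory.
\end{theorem*}

The proof has two parts.

\textbf{(I)} \emph{From the gap to the FT functional} (Theorem~\ref{thm:main}). Let $A(r)$ be the average of a continuous function $f$ over the ball of radius $r\le1$ about $w$, and put $A(r)=0$ for $r>1$. Frullani's identity reads
\begin{equation}\label{eq:frullani}
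f(w)=\frac1{\log2}\int_0^1\frac{A(r)-A(2r)}{r}\,\dd r .
\end{equation}
The integrand is controlled by an average of difference quotients of $f$, and Jensen's inequality turns this average into the integrand of the FT functional. Hoeffding's lemma and a change of measure finish the proof.

\textbf{(II)} \emph{From the FT functional to the exponent} (Theorem~\ref{thm:kernel} and Corollary~\ref{cor:tail}). One counting argument handles discrete and continuous time, using the Markov property only at fixed times. It replaces the factor $3^{D+2}$ of HSKM by $e$. They left the removal of this dependence on the dimension $D$ as an open problem.

Theorem~1 of HSKM cannot be proved exactly as printed. It omits a term $\log2$ that is needed even when $W$ is one point, and its closing sentence on unbounded losses is false. We prove the corrected statement for the same losses and the same random sets. Appendix~\ref{app:corrections} gives the counterexamples, and shows that the two printed inequalities do hold for one-sided gaps.

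\subsection{Related Work}

\paragraph{The original proof.}
For the bound in probability, HSKM pass from measures to nets by a theorem of \citet{tal01}. They then run generic chaining with inductively chosen levels, decoupling the nets from the sample. For the bound in expectation they use a second argument, which combines McDiarmid's inequality, a lemma of \citet{xuraginsky}, and the majorizing measure bound from \citet{tal96}. Their kernel bound imports the comparison of the FT functional with Dudley's integral and a covering lemma of \citet{liuxiao}. Appendix~\ref{app:proofs} invokes none of these results.

\paragraph{Majorizing measures.}
For a fixed index set, the upper bound is due to \citet{fernique}. Later approaches use multiscale PAC-Bayes bounds \citep{audibert}, averaging over balls of prescribed mass \citep{bednorz}, chaining in the space of measures \citep{chu}, or a reduction to Dudley's bound by lifting \citep{liu}. Closest to ours is the method of \citet{grr}, developed further by \citet{preston} and \citet{heinkel}, which controls a function by one double integral of its difference quotients. \citet{xu} compares it with other routes.

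Lemma~\ref{lem:pointwise} is an inequality of this last type. The double integral, the use of ball averages, and the Jensen step are all classical. What we change is how the scales are combined. The usual proofs choose a sequence of scales, telescope, compare the resulting series with an integral, and leave the root of the chain to be bounded separately. Identity \eqref{eq:frullani} does these four things at once. It amounts to averaging the dyadic chain over its initial radius, and we have not seen it used for this purpose.

\paragraph{Mutual information.}
Dividing an exponential moment by a likelihood ratio is a standard device in PAC-Bayesian theory; see \citet{hellstrom} and \citet{chu}. \citet{dupuis} developed it for random sets, and our last step is an instance of their approach. To reach the FT functional, that approach needs a majorizing measure bound as a further input. Lemma~\ref{lem:pointwise} supplies this input directly as an exponential moment, so we need neither symmetrization nor a concentration inequality for the supremum.

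\paragraph{Covering Markov paths.}
Counting balls through sojourn times goes back to \citet{pruitt} and \citet{liuxiao}, and HSKM adapted it to discrete time. Lemma~\ref{lem:packing} is their argument without stopping times or cubes. In discrete time, a dimension-free count already occurs inside the proof of HSKM; the factor $3^D$ enters when they pass to cubes. Building a measure by mixing uniform measures on nets is also standard \citep[Chapter~11]{lt}.

\section{Preliminaries}

\subsection{Background}

Let $\ell:\R^D\times\R^p\to\R_+$ be a measurable loss and $X=(X_1,\dots,X_n)$ an iid sample. Write
\[
\mathcal R_n(w)=\frac1n\sum_{i=1}^n\ell(w,X_i),\qquad
\mathcal R(w)=\E\,\ell(w,X_1),\qquad
\gap=\mathcal R_n-\mathcal R .
\]
We use Hoeffding's lemma \citep[Lemma~2.2]{blm} in this form: if $|g|\le1$ and $Z=n^{-1/2}\sum_i(g(X_i)-\E g(X_i))$, then $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. With $G$ an independent standard Gaussian, it follows that
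\begin{equation}\label{eq:hoeffding}
\E e^{Z^2/4}=\E e^{GZ/\sqrt2}\le\E e^{G^2/4}=\sqrt2 .
\end{equation}

\subsection{Mutual information}

Let $W\subset\R^D$ be a nonempty random closed set, which may depend on $X$. If $\PP_{X,W}$ has a density $\varphi$ with respect to $\PP_X\otimes\PP_W$, set
\[
I_1(X,W)=\E\log\varphi(X,W),\qquad
I_\infty(X,W)=\operatorname{ess\,sup}\,\log\varphi(X,W).
\]
Otherwise both are infinite. The R\'enyi mutual information of order $q>1$ equals $\log\|\varphi(X,W)\|_{q-1}$, so $I_\infty$ is its limit as $q\to\infty$, which is the definition in HSKM.

\subsection{The normalized functional}\label{sec:ft}

Let $B_r(w)$ be the closed Euclidean ball. For $\rho>0$, the normalized FT functional is
\[
\gamma_2^\rho(W)=\inf_\mu\sup_{w\in W}\frac1\rho\int_0^\rho\sqrt{\log\frac1{\mu(B_r(w))}}\,\dd r,
\]
where $\mu$ ranges over probability measures on $W$.\footnote{This is a measurable function of $W$. It is infinite on unbounded sets. On compact sets it is lower semicontinuous in the Hausdorff metric, by weak compactness, the portmanteau theorem and Fatou's lemma.} The integrand is nonincreasing in $r$. Hence $\gamma_2^\rho$ is nonincreasing in $\rho$, while $\rho\gamma_2^\rho$ is nondecreasing. Given $B,L>0$, put $L_\rho=\max\{B,L\rho\}$. Then both $L_\rho$ and $L_\rho\gamma_2^\rho(W)$ are smallest at $\rho=B/L$.

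\section{Main Results}

We begin with the generalization bound for an arbitrary random set.

\begin{theorem}\label{thm:main}
Let $\ell$ be bounded by $B$ and $L$-Lipschitz in $w$, and let $W\subset\R^D$ be a nonempty random closed set. For each $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $\rho>0$,
\begin{equation}\label{eq:prob}
\sup_{w\in W}|\gap(w)|\le\frac{L_\rho}{\sqrt n}\Big(13\,\gamma_2^\rho(W)+9\sqrt{\log(2/\delta)+I_\infty(X,W)}\Big).
\end{equation}
Moreover, for all $\rho>0$,
\begin{equation}\label{eq:exp}
\E\sup_{w\in W}|\gap(w)|\le\frac{L_\rho}{\sqrt n}\Big(13\,\E\gamma_2^\rho(W)+9\sqrt{\log2+I_1(X,W)}\Big).
\end{equation}
Without the boundedness assumption, \eqref{eq:prob} fails with probability at most $\delta+\PP(\sup_{w\in W}\sup_x\ell(w,x)>B)$.
\end{theorem}

HSKM state \eqref{eq:prob} and \eqref{eq:exp} with unspecified constants $K_1,K_2$ and without the $\log2$. For $\delta\le1/2$ we have $\log(2/\delta)\le2\log(1/\delta)$, so \eqref{eq:prob} gives their first inequality as printed, with $K_1=13$. Their second follows with $K_2=21$ whenever $\E\gamma_2^\rho(W)+\sqrt{I_1(X,W)}\ge1$. In the last sentence they have $\mathcal R_n(w)$ in place of $\sup_x\ell(w,x)$.

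\subsection{Markov optimizers}

Let $(W_t)_{t\ge0}$ be a homogeneous Markov process in $\R^D$. In discrete time, with $k$-step kernels $P^k$, set
\[
W=\{W_k\}_{k=0}^m,\qquad \bar P=\frac1m\sum_{k=1}^mP^k .
\]
In continuous time, with kernels $P_t$, let $W$ be the closure of $\{W_t\}_{t\in[0,T]}$ and set $\bar P=T^{-1}\int_0^TP_t\,\dd t$. As usual, the process is taken to be measurable and separable; right-continuous paths suffice.

\begin{theorem}\label{thm:kernel}
In both settings, for every $\rho>0$,
\[
\E\gamma_2^\rho(W)\le\frac{10}\rho\int_0^\rho\sup_{x\in\R^D}\sqrt{\log\frac{e}{\bar P(x,B_r(x))}}\,\dd r .
\]
\end{theorem}

Since $e\le3^{D+2}$, this contains both parts of Theorem~2 of HSKM.

\subsection{Lower tail exponents near a minimum}

Consider the discrete-time chain, and let $\Omega$ be a closed set with $\PP(W\not\subset\Omega)\le\zeta_m$. Let $P_\Omega$ be the kernel of the chain conditioned to stay in $\Omega$ up to time $m$. The error made in replacing the chain by a random walk with step law $\nu$ is measured by
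\[
\eta_m=\sqrt{\log(m+1)}\,(\zeta_m+m\tau),\qquad
\tau=\sup_{x\in\Omega}d_{\mathrm{TV}}\big(P_\Omega(x,x+\cdot),\nu\big).
\]
If $P_\Omega$ depends on the time step, the supremum runs over time steps as well.

\begin{corollary}\label{cor:tail}
Let $Z_1,\dots,Z_m$ be iid with law $\nu$. Suppose that $\PP(\|Z_1+\dots+Z_k\|\le r)\ge c_kr^\alpha$ for $0<r<r_0$ and $1\le k\le m$, where $\alpha,r_0,c_k>0$. Put $\bar c=m^{-1}\sum_kc_k$. Then, for $0<\rho\le r_0$,
\begin{equation}\label{eq:tail}
\E\gamma_2^\rho(W)\le10\sqrt{\log(e/\bar c)+\alpha\log(e/\rho)}+\eta_m .
\end{equation}
In particular, if $\epsilon>0$ and $\rho\le\min\{1,r_0,(\bar c/e)^{1/\epsilon}\}$, then
\begin{equation}\label{eq:tail2}
\E\gamma_2^\rho(W)\le\frac{10}\rho\sqrt{\alpha+\epsilon}+\eta_m .
\end{equation}
\end{corollary}

Inequality \eqref{eq:tail2} is Corollary~2 of HSKM, and the range of $\rho$ includes the radius chosen in their proof. Substituting \eqref{eq:tail} or \eqref{eq:tail2} into \eqref{eq:exp} gives the precise form of the informal theorem. If the kernel depends on the sample, apply Theorem~\ref{thm:kernel} and Corollary~\ref{cor:tail} conditionally on $X$, and then average.

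\section{Conclusion}

The FT generalization bound follows from Frullani's identity, Jensen's inequality, Hoeffding's lemma and a change of measure. A count of sojourn times then links it to the lower tail exponent, with no dependence on the ambient dimension. As in the original work, applying the result to a particular optimizer requires separate control of the mutual information and of the random walk approximation.

\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:pointwise}
Let $f:\R^D\to\R$ be continuous and let $\mu$ be a probability measure on $\R^D$. With $0/0=0$, put
\[
Q(u,v)=\max\Big\{|f(u)|,\frac{|f(u)-f(v)|}{\|u-v\|}\Big\},\qquad
V=\iint e^{Q(u,v)^2}\mu(\dd u)\,\mu(\dd v).
\]
Then, for every $w$,
\[
|f(w)|\le\frac3{\log2}\int_0^1\sqrt{\log\frac V{\mu(B_r(w))^2}}\,\dd r .
\]
\end{lemma}

\begin{proof}
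Write $B_r=B_r(w)$. We may assume that $\mu(B_r)>0$ for all $r>0$, since otherwise the right side is infinite. Let $A(r)$ be the $\mu$-average of $f$ over $B_r$ for $r\le1$, and let $A(r)=0$ for $r>1$. By a change of variable and the continuity of $f$,
\[
\int_\varepsilon^1\frac{A(r)-A(2r)}r\,\dd r=\int_\varepsilon^{2\varepsilon}\frac{A(r)}r\,\dd r\longrightarrow f(w)\log2\qquad(\varepsilon\downarrow0).
\]
Let $\langle\cdot\rangle$ denote the $\mu\otimes\mu$-average over $(u,v)\in B_r\times B_{2r}$. If $r\le\frac12$, then $A(r)-A(2r)=\langle f(u)-f(v)\rangle$ and $\|u-v\|\le3r$. If $\frac12<r\le1$, then $A(r)-A(2r)=\langle f(u)\rangle$ and $1\le3r$. In both cases, Jensen's inequality gives
\[
\frac{|A(r)-A(2r)|}r\le3\langle Q\rangle\le3\sqrt{\log\langle e^{Q^2}\rangle}\le3\sqrt{\log\frac V{\mu(B_r)^2}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:ft}, it suffices to treat $\rho=B/L$. Replacing $\ell(w,x)$ by $\ell(\rho w,x)/B$ and $W$ by $W/\rho$, we may assume that $B=L=\rho=1$. Define
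\[
F(X,W)=\frac1{81}\Big(\sqrt n\sup_{w\in W}|\gap(w)|-13\,\gamma_2^1(W)\Big)_+^2 .
\]

First let $W$ be deterministic. We claim that
\begin{equation}\label{eq:moment}
\E e^{F(X,W)}\le2 .
\end{equation}
This is trivial if $\gamma_2^1(W)=\infty$. Otherwise, choose $\mu$ attaining the infimum in $\gamma_2^1(W)$ to within $\varepsilon$, and apply Lemma~\ref{lem:pointwise} to $f=\sqrt n\,\gap/2$. Since $6\sqrt2/\log2<13$ and $6/\log2<9$,
\[
\sqrt n\sup_{w\in W}|\gap(w)|\le13\big(\gamma_2^1(W)+\varepsilon\big)+9\sqrt{\log V}.
\]
For $u,v\in W$, both entries of the maximum defining $Q(u,v)$ have the form $|Z|/2$ with $Z$ as in \eqref{eq:hoeffding}: take $g=\ell(u,\cdot)$ or $g=(\ell(u,\cdot)-\ell(v,\cdot))/\|u-v\|$. As $\max\{a,b\}\le a+b-1$ for $a,b\ge1$, Fubini's theorem gives $\E V\le2\sqrt2-1\le2$. Letting $\varepsilon\downarrow0$ proves \eqref{eq:moment} by monotone convergence.

Now let $W$ be random. We may assume that the density $\varphi$ exists. Integrating \eqref{eq:moment} against $\PP_W$ gives
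\begin{equation}\label{eq:change}
\E\,e^{F(X,W)-\log\varphi(X,W)}\le\int e^F\,\dd(\PP_X\otimes\PP_W)\le2 .
\end{equation}
By Markov's inequality, $F\le\log(2/\delta)+I_\infty(X,W)$ with probability at least $1-\delta$, which is \eqref{eq:prob}. By Jensen's inequality, $(\E\sqrt F)^2\le\E F\le\log2+I_1(X,W)$, which gives \eqref{eq:exp}.

Finally, the proof of \eqref{eq:moment} used only that $\ell$ is $1$-Lipschitz and that $|\ell(w,\cdot)|\le1$ for $w\in W$. For an unbounded loss, set $F=0$ on the sets $W$ where the latter condition fails. Then \eqref{eq:change} still holds, and the last assertion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

Put $p(r)=\inf_x\bar P(x,B_r(x))$. Let $M(r)$ be the largest number of points of $W$ whose pairwise distances exceed $r$.

\begin{lemma}\label{lem:packing}
For every $r>0$, we have $\E M(4r)\le2/p(r)$.
\end{lemma}

\begin{proof}
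In discrete time, put $T=m$ and read $\dd s$ as counting measure on the integers. Scan a fixed finite set of times in $[0,T]$ in increasing order. Mark $t$ if $\|W_t-W_{t'}\|>2r$ for every previously marked $t'$, and let $N$ be the number of marked times. The balls $B_r(W_t)$ at marked times are disjoint, so
\[
\sum_t\ind\{t\text{ is marked}\}\int_{(0,T]}\ind\{W_{t+s}\in B_r(W_t)\}\,\dd s\le2T .
\]
Whether $t$ is marked depends only on the path up to time $t$. Taking expectations and using the Markov property gives $Tp(r)\,\E N\le2T$.

Each scanned position is within $2r$ of a marked one. Hence at most $N$ scanned positions can have pairwise distances greater than $4r$. Now let the finite set of times increase to a countable set whose positions are almost surely dense in $W$, and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
By scaling, take $\rho=1$. Put $J=\int_0^1\sqrt{\log(e/p(r))}\,\dd r\ge1$. We may assume $J<\infty$. Then $p>0$, and by Lemma~\ref{lem:packing} all $M(r)$ are almost surely finite.

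For $k\ge1$, let $\mu_k$ be uniform on a maximal subset of $W$ with pairwise distances greater than $2^{-k}$, and put $\mu=\sum_{k\ge1}2^{-k}\mu_k$. By maximality, for $w\in W$ and $2^{-k}<r\le2^{1-k}$,
\[
\mu(B_r(w))\ge\frac{2^{-k}}{M(2^{-k})}\ge\frac r{2M(r/2)} .
\]
Since $\sqrt{\log x}$ is concave on $[1,\infty)$, Lemma~\ref{lem:packing} yields
\[
\E\gamma_2^1(W)\le\int_0^1\sqrt{\log\frac4{r\,p(r/8)}}\,\dd r
\le\sqrt{\log(4e)}+8\int_0^{1/8}\sqrt{\log\frac1{p(r)}}\,\dd r\le10J .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}

\begin{proof}
The uniform measure shows that $0\le\gamma_2^\rho\le\sqrt{\log(m+1)}$ on sets of at most $m+1$ points. Conditioning the chain to stay in $\Omega$ changes its path law by at most $\zeta_m$ in total variation. Start a random walk with step law $\nu$ at the same point as the conditioned chain, and couple their steps maximally while they agree. They separate by time $m$ with probability at most $m\tau$. Thus the expected functionals of the original chain and of the walk differ by at most $\eta_m$.

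For the walk, $p(r)\ge\bar c\,r^\alpha$ when $r<r_0$. Theorem~\ref{thm:kernel}, Jensen's inequality and the identity $\rho^{-1}\int_0^\rho\log(1/r)\,\dd r=\log(e/\rho)$ give \eqref{eq:tail}. Under the further restriction on $\rho$, we have $\log(e/\bar c)\le\epsilon\log(e/\rho)$ and $\log(e/\rho)\le\rho^{-2}$. This gives \eqref{eq:tail2}.
\end{proof}

\section{Corrections to the original statement}\label{app:corrections}

Nothing in this appendix is used in the proofs above.

\paragraph{The missing constant.}
For $S=\sqrt n\sup_{w\in W}|\gap(w)|$, Theorem~1 of HSKM asserts that
\begin{equation}\label{eq:printed}
\begin{aligned}
S&\le K_1L_\rho\Big(\gamma_2^\rho(W)+\sqrt{\log(1/\delta)+I_\infty(X,W)}\Big)\quad\text{with probability at least }1-\delta,\\
\E S&\le K_2L_\rho\Big(\E\gamma_2^\rho(W)+\sqrt{I_1(X,W)}\Big).
\end{aligned}
\end{equation}
Take $n=1$, $W=\{0\}$, $\ell(w,x)=\min\{|x|,1\}$, and $X_1$ uniform on $\{0,1\}$. Then $S=1/2$, while the functional and both informations vanish. The second inequality fails, and so does the first for $\delta$ near $1$. For a single output of an algorithm, the need for such an additive term is also noted by \citet{chu}.

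\paragraph{Unbounded losses.}
For unbounded $\ell$, HSKM assert the first inequality in \eqref{eq:printed} with probability at least $1-\delta-\PP(\sup_{w\in W}\mathcal R_n(w)>B)$. Take $W=\{0\}$ and $\ell(w,x)=|x|$. Let $X_1$ be zero with probability $1-1/(4n)$, and otherwise exponential with mean $4na$. Then $\mathcal R=a$, and $\mathcal R_n=0$ with probability at least $3/4$. For $\delta=1/4$, the asserted probability is at least $1/2$. For large $a$, however, the inequality fails whenever $\mathcal R_n=0$.

\paragraph{One-sided gaps.}
The $\log2$ in Theorem~\ref{thm:main} is needed only because of the absolute value.

\begin{proposition}
Let $\ell$ be bounded by $B$ and $L$-Lipschitz, and fix $\sigma\in\{-1,1\}$. Then \eqref{eq:printed} holds for $S=\sqrt n\sup_{w\in W}\sigma\gap(w)$, for every $\delta\in(0,1)$, with $K_1=K_2=31$.
\end{proposition}

\begin{proof}
Normalize $B=L=\rho=1$ as before, and first let $W$ be deterministic. Put $\gamma=\gamma_2^1(W)$ and $\Delta=\min\{1,\operatorname{diam}W\}$. For distinct $u,v\in W$, the open balls of radius $\|u-v\|/2$ about them are disjoint, so any $\mu$ gives one of them mass at most $1/2$. Hence $\Delta\sqrt{\log2}\le2\gamma$.

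We claim that $\E S\le13\gamma+9\Delta\sqrt{\log2}$, so that $\E S\le31\gamma$. For $\Delta=0$ we have $\E S=0$, and for $\Delta=1$ the claim follows from \eqref{eq:moment}. Otherwise fix $w_0\in W$. The function $(\ell(\Delta w,x)-\ell(w_0,x))/\Delta$ is $1$-Lipschitz and has absolute value at most $1$ on $W/\Delta$, so \eqref{eq:moment} applies to it. The claim follows because $\E\gap(w_0)=0$ and $\Delta\gamma_2^1(W/\Delta)=\Delta\gamma_2^\Delta(W)\le\gamma$.

Changing one $X_i$ changes $S$ by at most $n^{-1/2}$. The bounded differences inequality, in its exponential moment form \citep[proof of Theorem~6.2]{blm}, therefore gives $\E e^{\lambda(S-\E S)}\le e^{\lambda^2/8}$ for $\lambda>0$. So $F=\lambda(S-31\gamma)-\lambda^2/8$ satisfies $\E e^F\le1$.

For random $W$, argue as in \eqref{eq:change}. With probability at least $1-\delta$,
\[
S\le31\gamma+\frac\lambda8+\frac{\log(1/\delta)+I_\infty(X,W)}\lambda ,
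\]
and $\E S\le31\,\E\gamma+\lambda/8+I_1(X,W)/\lambda$. Optimizing the deterministic parameter $\lambda$ in each bound completes the proof.
\end{proof}

\end{document}
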